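\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\un}[1]{{\textstyle\bigcup}#1}
\DeclareMathOperator{\slope}{slope}
\DeclareMathOperator{\capset}{cap}

\title{Termination of Harmonic Strided Octagonal Loops in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Termination of Harmonic Strided Octagonal Loops}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Strided difference bound matrices extend difference constraints with
single-variable congruences. Their satisfiability problem is NP-hard, but is known
to be polynomial when the moduli are harmonic, that is, totally ordered by
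divisibility. We show that the harmonic case stays tractable under unbounded
iteration. Consider a single-path loop whose transition relation is a conjunction of
octagonal inequalities and single-variable congruences with harmonic moduli. We
decide in polynomial time whether it terminates from every integer initial state.
All numbers are written in binary, and neither the number of variables nor the
number of moduli is bounded. The proof captures the implications carried by
exponentially many iterations with polynomially many periodic trapezoids in the
plane. The same method evaluates min-plus recurrences with harmonic rounding at a
time given in binary, and finds their exact growth rates, in polynomial time.
\end{abstract}

\section{Introduction and Motivation}

A numerical abstract domain is used both to describe sets of states and to describe
the transitions of a loop. Octagons~\cite{mine}, which are conjunctions of
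inequalities $\pm x\pm y\le c$, do well in both roles. In particular, termination of
a loop with an octagonal transition relation is decidable in polynomial
time~\cite{bik}. With arbitrary linear inequalities over the integers, the same
question is undecidable~\cite{zzg}.

Octagons cannot express tiling, vectorization or memory alignment, all of which need
congruences. Pitchanathan, Cohen, Zinenko and Grosser~\cite{sdbm} ask for efficient
algorithms for octagons with congruences. They introduce \emph{Strided Difference
Bound Matrices} (SDBMs), which add constraints $x\equiv r \bmod d$ to difference
constraints. They prove that satisfiability is NP-hard in general, and polynomial in
the \emph{harmonic} case, where the moduli form a divisibility chain. This is the
case they observe in compilers. Their algorithms concern finite constraint systems,
and they leave widening, the usual tool for loops, to future work.

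This paper shows that one basic question about such loops needs no approximation.
Take a single-path loop given by octagonal inequalities and single-variable
congruences with harmonic moduli, all in binary. We prove that \emph{termination from
every integer initial state is decidable in polynomial time}
(Theorem~\ref{thm:main}). This extends both the termination theorem for octagons and
the polynomial satisfiability of harmonic SDBMs. Already with powers of two, the class
contains alignment steps such as \texttt{x = (y + 31) \& \char`\~31} and guards on
individual bits. For instance, bit $i$ of $x$ is zero iff $0\le x-z<2^i$ for some
$z\equiv0 \bmod 2^{i+1}$.

The direct approaches take exponential time. Tracking residues costs a polynomial in
the largest modulus. Unrolling does no better: the loop $x'=x+1$ with guard
$x\not\equiv0\bmod 2^\ell$ terminates, but can first run for $2^\ell-1$ steps. One can
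eliminate the variables of smallest stride from all iterations at once. This leaves
constraints between iterations that are arbitrarily far apart, and the next
elimination must add up such constraints, as in a knapsack problem.

Two ideas make this elimination polynomial. Record each derived constraint as a point
(number of iterations, change in value). First, around each of its points, the set so
obtained contains a wide piece of a half-plane, restricted to a lattice of polynomial
index and with slope from a short computable list (Section~\ref{sec:shape}). Second,
one such piece in a summand lets us certify a wider piece in a sum of two sets by
testing only polynomially many points (Section~\ref{sec:alg}). So the description can
be compressed after every addition, and its size does not compound.

We do not decide termination from a prescribed initial state. Our polynomial has high
degree, and we make no claim about practical running times.

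\section{Loops, Graphs, and Walks}
\label{sec:defs}

We write $[n]=\{1,\dots,n\}$, and $\lfloor x\rfloor_d$ for the largest multiple of $d$
not exceeding $x$. A vector $a\in\Zbb^2$ has a \emph{time} $\tau(a)$ and a
\emph{height} $g(a)$, and $\slope(a)=g(a)/\tau(a)$ if $\tau(a)\neq0$. A \emph{column}
of a set is a nonempty subset formed by all its points with a given time. Sums of sets
are Minkowski sums.

We use Lenstra's theorem~\cite{lenstra} that integer linear programs with a fixed
number of variables are solvable in polynomial time. With binary search, it also finds
a point of least slope among solutions with time in $[1,t]$, since distinct slopes
differ by at least $1/t^2$.

\begin{definition}
A \emph{strided octagonal loop} over $x=(x_1,\dots,x_N)$ is a conjunction $R(x,x')$ of
constraints
\[
 \pm y\pm z\le c, \qquad\qquad y\equiv r \bmod d,
\]
where $y,z$ are among the variables $x,x'$, and $c,r,d$ are integers with $d\ge1$. It
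is \emph{harmonic} if, of any two of its moduli, one divides the other. A \emph{run} is
an infinite sequence $x(0),x(1),\ldots$ in $\Zbb^N$ with $R(x(t),x(t+1))$ for all $t$.
The loop \emph{terminates} if it has no run.
\end{definition}

Taking $y=z$ gives variable bounds. Existentially quantified variables in $R$ can be
added to the state without affecting termination.

Dropping the first state of a run shows that we may impose on \emph{every} state all
constraints that mention only $x$ or only $x'$. In a harmonic loop, the congruences on
one variable are then either contradictory, so that the loop terminates, or equivalent
to the one of largest modulus. After a shift, each variable is thus required to be a
multiple of its \emph{stride}, which is $1$ if it has no congruence.

\begin{definition}
A \emph{harmonic graph} $G$ has nodes $[n]$ with strides
$d_1\mid d_2\mid\dots\mid d_n=D$. Each directed edge has a \emph{duration} in
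$\{-1,0,1\}$ and an integer \emph{weight}. Each node $v$ has an \emph{idle edge} to
itself of duration $0$ and weight $1-d_v$. We put $\Lambda_k=\Zbb\times d_k\Zbb$, and
write $G_k$ for the subgraph induced by $[k]$.
\end{definition}

The graph of a harmonic loop has the $n=2N$ signed variables $\pm x_i$ as nodes. We
number them by increasing stride so that $2i-1$ and $2i$ are opposite, and write
$\bar v$ for the opposite of $v$. Each inequality can be written in two ways as
\begin{equation}
 v(t+\tau)\le u(t)+c, \qquad \tau\in\{-1,0,1\}. \label{eq:edge}
\end{equation}
Each way gives an edge from $u$ to $v$ of duration $\tau$ and weight $c-d_v+1$. The
idle edges come from $v(t)\le v(t)$.

\begin{definition}
A \emph{state} of $G$ is a pair $(v,a)\in[n]\times\Zbb^2$. It is \emph{aligned} if
$a\in\Lambda_v$. A \emph{step} from $(u,a)$ to $(v,a')$ follows an edge from $u$ to $v$
of duration $\tau(a'-a)$ and weight at most $g(a'-a)$. A \emph{walk} is a nonempty
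sequence of consecutive steps whose inner states are aligned. It is \emph{aligned} if
its end states are too. Its \emph{displacement} is its last vector minus its first. A
\emph{$k$-walk} is a walk with inner nodes in $[k]$ and both end vectors in $\Lambda_k$.
\end{definition}

In the graph of a loop, the aligned state $(v,(t,y))$ stands for the literal
$[v(t)\le y]$, and a step between aligned states is a valid implication. Indeed,
$u(t)\le y$ and $y'\ge y+c-d_v+1$ give $v(t+\tau)<y'+d_v$ by~\eqref{eq:edge}, and both
$v(t+\tau)$ and $y'$ are multiples of $d_v$.

Let $T_k(u,v)\subseteq\Lambda_k$ be the set of displacements of $k$-walks from $u$ to
$v$. Let $S_k(u,v)$ be the same set for walks without $k$ as an inner node, and let
$C_k=T_k(k,k)$. A superscript $L$ restricts to walks with at most $L$ steps.

All these sets are \emph{upward closed}, meaning closed under adding $(0,d_k)$, and
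$0\in S_k^1(k,k)$. Let $U$ be $D$ plus the largest absolute weight. Among the $k$-walks
along a given sequence of at most $L$ edges, the lowest displacement has height in
$[-LU,LU]$, as one sees by taking the least admissible height at each step.

Translation by $\Lambda_k$ preserves $k$-walks. So they can be split and concatenated at
node $k$. Hence $C_k$ is closed under addition, and for $1\le L\le\infty$,
\begin{align}
 T_k^L(u,k)&\subseteq S_k^L(u,k)+C_k^L\subseteq T_k(u,k), \label{eq:rec1}\\
 T_k^L(u,v)&\subseteq S_k^L(u,v)\cup\bigl(T_k^L(u,k)+S_k^L(k,v)\bigr)
   \subseteq T_k(u,v), \label{eq:rec2}\\
 S_{k+1}^L(u,v)&=T_k^L(u,v)\cap\Lambda_{k+1}. \label{eq:rec3}
\end{align}

\begin{lemma}[Rotation and Insertion]
\label{lem:rot}
Let $p\in\Lambda_k$.
\begin{enumerate}
\item If an aligned walk in $G_k$ from a node to itself has displacement $p$ and largest
node $z$, then $p\in C_z$, by a $z$-walk along a cyclic shift of the same edges.
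\item If $p\in C_z$ and $z$ is an inner node of a $k$-walk, then inserting a walk for $p$
at that node gives a $k$-walk whose displacement is larger by $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, follow the walk by its translate by $p$, and take the part between a visit to $z$
and the copy of that visit. For 2, translate the inserted walk by a vector of
$\Lambda_z$, and translate the rest of the $k$-walk by $p$. \qed
\end{proof}

\section{A Criterion for Termination}
\label{sec:crit}

We first reduce termination to questions about displacements. A \emph{circuit} is an
aligned walk from a node to itself with displacement in $\Lambda_n$. Its time, height and
slope are those of its displacement. It is \emph{forward} if its time is positive,
\emph{backward} if its time is negative, and \emph{short} if it has at most $nD$ steps.

\begin{definition}
$G_k$ is \emph{balanced} if its circuits satisfy the following.
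\begin{description}
\item[(B1)] No circuit has time zero and negative height.
\item[(B2)] If a backward circuit $f'$ is reachable in $G_k$ from a forward circuit $f$,
then $\slope(f)\ge\slope(f')$.
\end{description}
\end{definition}

\begin{lemma}
\label{lem:short}
If \textup{(B1)} and \textup{(B2)} hold for the short circuits of $G_k$, then $G_k$ is
balanced.
\end{lemma}

\begin{lemma}[Shortening Lemma]
\label{lem:hill}
Let $G_k$ be balanced and put $\Gamma=2(nD)^3$.
\begin{enumerate}
\item Consider the aligned walks in $G_k$ that stay at nonnegative times and have a given
first state, last node and last time. Their last heights are bounded below.
\item An aligned walk with displacement $a$ inside a strongly connected component of
$G_k$ can be replaced by a walk in $G_k$ with the same end states and at most
$\Gamma(|\tau(a)|+1)$ steps.
\end{enumerate}
\end{lemma}

Octagons over the integers have one further obstruction, coming from parity. In the graph
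of a loop, a \emph{clash} consists of an even $k$ and an integer
$h\equiv d_k\bmod 2d_k$ with $(0,h)\in T_k(k,k-1)$ and $(0,-h)\in T_k(k-1,k)$.

\begin{proposition}
\label{prop:crit}
A harmonic loop, normalized as in Section~\ref{sec:defs}, has a run iff its graph is
balanced and has no clash.
\end{proposition}

The proofs of these three statements adapt standard arguments and are in
Appendix~\ref{app:proofs}. The main difficulty remains, because even a short circuit can
have exponentially many steps.

\section{The Shape of Displacement Sets}
\label{sec:shape}

Throughout this section $k$ is fixed.

\subsection{Pumping in an arbitrary lattice direction}

A \emph{stretch} of a $k$-walk is a subwalk all of whose states are inner states of the
$k$-walk. Its \emph{gain} is its last time minus its first. Durations lie in
$\{-1,0,1\}$, so a stretch of gain at least $Mw$ contains $M$ consecutive stretches of gain
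$w$, for positive integers $M,w$.

\begin{lemma}[Pumping Lemma]
\label{lem:pump}
Let $p\in\Lambda_k$ with $\tau(p)>0$. A stretch of gain at least $n\tau(p)$ contains a
stretch from some $(v,a)$ to some $(v,a')$ with $\tau(a'-a)=j\tau(p)$ and $j\in[n]$.
\begin{enumerate}
\item If $g(a'-a)\ge jg(p)$, we call it a \emph{cut} for $jp$. Deleting it gives a
$k$-walk whose displacement is smaller by exactly $jp$.
\item Otherwise we call it a \emph{repeat} for $jp$. Then $jp\in C_z$ for its largest node
$z$, along a cyclic shift of its edges.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the stretch start at time $t$. Two of its first visits to the times
$t,t+\tau(p),\dots,t+n\tau(p)$ have the same node. In case 1, translate the part of the walk
from $(v,a')$ onwards by $-jp$. It now starts at the time of $a$ and no lower than $a$, so
the edge that entered $(v,a)$ can enter it. In case 2, raise $a'$ to $a+jp$ and apply
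Lemma~\ref{lem:rot}. \qed
\end{proof}

Deleting a cut does not decrease the height increment of any remaining step. So cuts that
share no step can be deleted independently. Deleting cuts inside a stretch also preserves
its first and last nodes.

\subsection{Every displacement lies in a wide cap}

\begin{definition}
A \emph{slab} in $\Lambda_k$ is a set
\[
 \{x\in r+m\Lambda_k \;:\; \tau(x)\in I,\ \ g(x)-\sigma\tau(x)\ge h\},
\]
given with its \emph{modulus} $m\ge1$, coset representative $r\in\Lambda_k$, rational
\emph{slope} $\sigma$, \emph{offset} $h$, and \emph{window} $I$, a closed real interval. The
\emph{cap} $\capset(a,\sigma,m,w)$ is the slab with $r=a$, $h=g(a)-\sigma\tau(a)$ and
$I=[\tau(a)-w,\tau(a)+w]$.
\end{definition}

Let $q\ge1$ be an integer and let $Z\in\Lambda_k$ have positive time. Among the primitive
vectors of $\Lambda_k$ with time in $[q]$, let $p^+$ have the least slope that is at least
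$\slope(Z)$, and let $p^-$ have the greatest slope below $\slope(Z)$. Write
$\tau^\pm=\tau(p^\pm)$. Up to the factor $d_k$, these slopes are consecutive Farey fractions.
Hence $p^+,p^-$ form a basis of $\Lambda_k$, and $\tau^++\tau^->q$~\cite[Ch.~III]{hw}. Put
\[
 \sigma^\pm=\slope(p^+)\pm d_k/(2q^2).
\]
Distinct slopes of lattice vectors with time in $[q]$ differ by at least $d_k/q^2$. So if
$x\in\Lambda_k$, $|\tau(x)|\le q$ and $g(x)\ge\sigma^\pm\tau(x)$, then either
$x\in\mp\Nbb p^+$, or $x$ is strictly above the line $\Rbb p^+$. In the second case
\begin{equation}
 x=\alpha p^+-\beta p^- \quad\text{with}\quad \alpha\ge0,\ \ \beta\ge1. \label{eq:coords}
\end{equation}
Here $\beta\ge1$ because $p^-$ is below $\Rbb p^+$. The inequality $\alpha\ge0$ says that $x$
is not below $\Rbb p^-$. This is clear for $\tau(x)\ge0$. For $\tau(x)<0$ it holds because
$\slope(x)<\slope(p^+)$ forces $\slope(x)\le\slope(p^-)$.

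Fix an integer $b\ge5$ such that $K=32n^7b$ is at most $2^b$. A \emph{descendant} of a
$k$-walk is a walk obtained from it by deleting zero or more cuts in succession.

\begin{lemma}[Cap Lemma]
\label{lem:cap}
Let $W$ be a $k$-walk with displacement $a$, and let $q\le2^b$ satisfy $\tau(a)\ge Kq$. Let
$z$ be an inner node of $W$, and let $Z\in C_z\cap\Lambda_k$ satisfy $0<\tau(Z)\le nq$.
Suppose that no descendant of $W$ has a repeat for any $jp$ with $j\in[n]$, $\tau(p)\in[q]$ and
$\slope(p)<\slope(Z)$.

Then there are $m\le K$ and $\sigma\in\{\sigma^-,\sigma^+\}$ such that the lowest point of
each column of $\capset(a,\sigma,m,q)$ has the form
\[
 a'+Jy, \qquad J\in\Nbb,\quad J\tau(y)\le\tau(a),
\]
where $a'$ is the displacement of a descendant of $W$ with an inner node $z'$, and
$y\in C_{z'}\cap\Lambda_k$. Moreover, either $(y,z')=(Z,z)$, or $y=jp^+$ comes from a repeat in
$W$ with largest node $z'$.
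\end{lemma}

\begin{proof}
Split the inner part of $W$ at a visit to $z$. One side is a stretch $V$ of gain at least
$\tau(a)/2-1\ge15n^4bq$. We delete cuts only inside $V$, so a visit to $z$ survives.

Call $p\in\Lambda_k$ \emph{low} if $\tau(p)\in[q]$ and $\slope(p)<\slope(Z)$. For low $p$,
Lemma~\ref{lem:pump} always produces a cut. Applying it to $Mn$ consecutive stretches and
taking the most frequent $j$ gives the following, in any descendant of $W$.
\begin{itemize}
\item[$(*)$] If $p$ is low, a stretch of gain at least $Mn^2q$ contains $M$ step-disjoint cuts
for the same vector $jp$, with $j\in[n]$.
\end{itemize}
The vector $p^-$ is low. For $s\ge1$, let $u_s$ be the vector of $-sp^++\Zbb p^-$ with time in
$[\tau^-]$. It lies below $\Rbb p^-$, so it is low too.

\smallskip\noindent\emph{The boundary line.}
Apply Lemma~\ref{lem:pump} with $p^+$ to $n\lceil q/\tau^+\rceil$ consecutive stretches of $V$
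of gain $n\tau^+$. If one yields a repeat for $j_0p^+$, choose $\sigma=\sigma^-$ and use
$y=j_0p^+$. Otherwise $\lceil q/\tau^+\rceil$ of them yield cuts for the same $j_0p^+$, and we
choose $\sigma=\sigma^+$. In either case, if $j_0\mid m$, all points of the cap on the line
$a+\Rbb p^+$ have the required form.

\smallskip\noindent\emph{The modulus.}
For the other points, start again from $W$. By $(*)$, two initial stretches of $V$, each of gain
$n^4q$, contain $n^2$ cuts for some $j_1u_1$ and $n^2$ cuts for some $j_2p^-$. We keep these as
\emph{reserves}, and call the rest of $V$ the \emph{workspace}. Put
\[
 m_0=j_1j_2,\qquad c_1=5n^4b,\qquad c_2=6n^4b,\qquad m=j_0m_0(2c_2+2)\le K.
\]
The reserves can subtract $im_0u_1$ and $i'm_0p^-$ for any $0\le i,i'\le n$. By $(*)$, a
\emph{round} in the workspace can subtract $jm_0p$ for any low $p$ that we choose, with some
$j\in[n]$ that we do not control. We will subtract at most $2c_2q$ time in total. So the
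workspace always has gain at least $n^4q$, and a round is always available.

Let $a+x$ be the lowest point of a column of the cap, with $x$ as in~\eqref{eq:coords}. Both
$\alpha$ and $\beta$ are multiples of $m$. Since $g(x)-\sigma\tau(x)<md_k$ and
$|\sigma-\slope(p^-)|\le2d_k$,
\[
 \alpha=\frac{\tau^-}{d_k}\bigl(g(x)-\slope(p^-)\tau(x)\bigr)\le q(m+2q)\le 3\cdot4^b .
\]
We first change the displacement by a vector $x'\in m_0\Lambda_k$ with $p^+$-coordinate $\alpha$
and $\tau(x')\ge\tau(x)$. If $\alpha=0$, take $x'=0$ and $J=0$.

\smallskip\noindent\emph{Matching the $p^+$-coordinate.}
Suppose $\alpha>0$, so that $\alpha,\beta\ge2c_2+2$. Let $J$ be the least nonnegative multiple of
$m_0$ with $J\tau(Z)\ge\tau(x)+c_1\tau^-$. As $m_0\tau(Z)\le n^3(\tau^-+\tau^+)$, either $J=0$ or
\begin{equation}
 J\tau(Z)\le\tau(x)+c_2(\tau^-+\tau^+). \label{eq:J}
\end{equation}
The right side is at most $\alpha\tau^+$. If $\tau^-\ge\tau^+$, this follows from
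$\tau(x)=\alpha\tau^+-\beta\tau^-$ and $\beta\ge2c_2$. If $\tau^-<\tau^+$, it follows from
$\tau(x)\le q<2\tau^+$ and $\alpha\ge2c_2+2$.

Write $Z=\alpha_Zp^++\beta_Zp^-$. Both coefficients are nonnegative, so
$\alpha_Z\tau^+\le\tau(Z)$. Therefore the deficit $\Delta=\alpha-J\alpha_Z$ left after adding
$JZ$ is a nonnegative multiple of $m_0$.

Subtracting $u_s$ reduces the deficit by $s$. While $\Delta\ge m_0n$, perform a round with $u_s$,
where $s=\lfloor\Delta/(m_0n)\rfloor$. It reduces $\Delta$ by a multiple of $m_0$ between
$\Delta/(2n)$ and $\Delta$. After at most $2n(2b+2)$ rounds we have $\Delta<m_0n$, and the first
reserve makes $\Delta$ zero. Each round, and the reserve, subtracts at most $n^3\tau^-$ time, for a
total of at most $c_1\tau^-$. By the choice of $J$, the net change $x'$ has $\tau(x')\ge\tau(x)$.

\smallskip\noindent\emph{Matching the $p^-$-coordinate.}
Now $x'-x=\gamma p^-$, where $\gamma$ is a nonnegative multiple of $m_0$. Perform rounds with $p^-$
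until $\gamma<m_0n$, and finish with the second reserve. The total time subtracted is
$J\tau(Z)-\tau(x)$. This is at most $q$ if $J=0$, and at most $2c_2q$ by~\eqref{eq:J} otherwise.
Finally $J\tau(Z)\le(2c_2+1)q\le\tau(a)$. \qed
\end{proof}

Negating all durations and times gives the same statement for walks of negative time.

\section{Computing Displacement Sets}
\label{sec:alg}

\subsection{Adding two sets without enlarging their description}

A slab \emph{holds} a point $a$ \emph{with margin} $w$ if it contains $a$ and its window contains
$[\tau(a)-w,\tau(a)+w]$. It then contains $\capset(a,\sigma,m,w)$ for its own slope $\sigma$ and
modulus $m$. A family of slabs \emph{$\varepsilon$-covers} a set $A$ if every $a\in A$ is held by one
of them with margin $\varepsilon|\tau(a)|$.

Let $\Sigma$ be a finite list of slopes and let $\delta\le1/16$ be a power of $1/2$. The \emph{grid}
consists of the numbers $\pm2^j(1+i\delta)$ for integers $-1\le j\le b+2$ and $0\le i\le1/\delta$. A
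\emph{template} specifies everything about a slab except its offset, subject to these conditions:
\begin{itemize}
\item the slope is in $\Sigma$ and the modulus is at most $K$;
\item the window is $\{0\}$, or its endpoints are grid points of the same sign, within a factor $3$
of each other.
\end{itemize}
The number of templates is polynomial in $|\Sigma|$, $K$, $b$ and $1/\delta$. Slabs with the same
template are nested, so we only ever keep the largest. A set is \emph{explicit} if it is given as a
finite union of sums, each of at most two slabs and at most one ray $\Nbb y$.

\begin{lemma}[Sum Lemma]
\label{lem:sum}
Let $4\delta\le\varepsilon\le1/4$. Let $A_1,A_2\subseteq\Lambda_k$ be upward closed sets in which
every column has a lowest point, lying in $[-2^b,2^b]^2$. For $i=1,2$, suppose we are given
\begin{enumerate}
\item a family $\Pcal_i$ of slabs with templates that $\varepsilon$-covers $A_i$, and
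\item an explicit set $O_i\subseteq\Lambda_k$ that contains, for each $a\in A_i$, some cap
$\capset(a,\sigma,m,2\varepsilon|\tau(a)|)$ with $\sigma\in\Sigma$ and $m\le K$.
\end{enumerate}
Then we can compute a family with at most one slab per template that
$(\varepsilon-4\delta)$-covers $A_1+A_2$ and lies in the upward closure of
$(O_1+\un{\Pcal_2})\cup(O_2+\un{\Pcal_1})$. The time is polynomial in $K$, $b$, $1/\delta$ and the sizes
of $\Sigma$, $\Pcal_i$ and $O_i$. The sets $A_i$ need not be known.
\end{lemma}

\begin{proof}
\emph{A test.}
Fix $P\in\Pcal_i$, with slope $\sigma'$ and modulus $m'$, and let $O=O_{3-i}$. Let $Q$ be a slab with a
template, let $I$ be its window, and put $\mu=\delta\min_{t\in I}|t|$. Let $P^\circ$ be $P$ with its
window shortened by $\mu$ at both ends.

Divide $I$ into at most $2/\delta$ cells of length at most $\mu$. Classify the points of $Q$ by cell and
by coset of $m'\Lambda_k$. From each nonempty class select a point minimizing $g-\sigma'\tau$. We say
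that $Q$ \emph{passes} if all selected points lie in $O+P^\circ$. The test takes polynomially many
integer programs of fixed dimension, and
\begin{equation}
 Q\subseteq O+P^\circ \quad\Longrightarrow\quad Q\text{ passes}
 \quad\Longrightarrow\quad Q\subseteq O+P. \label{eq:test}
\end{equation}
The first implication is clear. For the second, let $x\in Q$, and let the selected point of its class be
$x_0=o+p$, with $o\in O$ and $p\in P^\circ$. The vector $x-x_0$ lies in $m'\Lambda_k$, has absolute time
at most $\mu$, and satisfies $g-\sigma'\tau\ge0$. Hence $p+(x-x_0)\in P$.

\smallskip\noindent\emph{The algorithm.}
For each $P$ and each template, with slope $\sigma$, consider the offsets in
$\Zbb+\sigma\Zbb$ of absolute value at most $2^{b+1}(1+|\sigma|)$. If the largest fails the test, do
nothing. Otherwise, use binary search to find a passing offset that is either the smallest or preceded by
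a failing one. Output that slab together with its translates by $(0,jd_k)$ for $0<j<m$, where $m$ is its
modulus.

By~\eqref{eq:test}, the output lies in the stated set. The test need not be monotone in the offset.
However, if $Q\subseteq O+P^\circ$ for one of the offsets considered, then it and all larger offsets pass.
So the output slab contains $Q$.

\smallskip\noindent\emph{Covering.}
Because of the translates, it suffices to treat the lowest point $a$ of a column of $A_1+A_2$. It lies in
$[-2^{b+1},2^{b+1}]^2$. Write $a=a_1+a_2$ with $a_i\in A_i$, where by symmetry
$|\tau(a_1)|\ge|\tau(a_2)|$. Put $t=|\tau(a)|$. There is a template window $I$ that contains all times within
$(\varepsilon-4\delta)t$ of $\tau(a)$, and only times within $(\varepsilon-2\delta)t$ of it. For this window
$\mu\le\delta t$. There are two cases.

If $\varepsilon|\tau(a_2)|\ge\delta t$, then $a_2\in P^\circ$ for some $P\in\Pcal_2$. Since
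$|\tau(a_1)|\ge t/2$, the set $O_1$ contains some $\capset(a_1,\sigma,m,\varepsilon t)$. Hence $O_1+P^\circ$
contains $\capset(a,\sigma,m,\varepsilon t)$.

If $\varepsilon|\tau(a_2)|<\delta t$, then some $P\in\Pcal_1$ holds $a_1$ with margin
$\varepsilon|\tau(a_1)|\ge(\varepsilon-\delta)t$. So $P^\circ$ holds it with margin $(\varepsilon-2\delta)t$.
Since $a_2\in O_2$, the set $O_2+P^\circ$ contains $\capset(a,\sigma,m,(\varepsilon-2\delta)t)$, with the slope
and modulus of $P$.

In both cases, restricting the cap to $I$ gives a slab $Q\subseteq O+P^\circ$ that has a template and one of
the offsets considered. The output slab containing $Q$ holds $a$ with margin $(\varepsilon-4\delta)t$. \qed
\end{proof}

The margin drops by $4\delta$ per addition, and not by a constant factor. This is what lets us nest
polynomially many additions.

\subsection{Eliminating nodes in order of stride}

\begin{theorem}
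\label{thm:sets}
Given a harmonic graph $G$ and an integer $L$ in binary, one can decide in polynomial time whether $G$ is
balanced. If it is, one can also compute in polynomial time, for all $k,u,v\in[n]$, a family of slabs whose
union contains $T_k^L(u,v)$ and is contained in $T_k(u,v)$.
\end{theorem}

\begin{proof}
We may assume $L\ge\Gamma$. Put $L_k=(3\Gamma)^{3(n+1-k)}L$ for $k\in[n+1]$. Let $b\ge5$ be least with
$2^b\ge L_1U+D$ and $2^b\ge K=32n^7b$. Start with $\varepsilon=1/(4K)$ and $\Sigma=\{0\}$, and let $\delta$ be
the largest power of $1/2$ not exceeding $\varepsilon/(4n(b+2))$. Applications of Lemma~\ref{lem:sum} will be
nested to depth at most $n(b+2)$, so its condition on $\varepsilon$ always holds. We write ``covers'' for
$\varepsilon$-covers with the current value of $\varepsilon$.

\smallskip\noindent\emph{Supplying the slopes.}
Before each application of Lemma~\ref{lem:sum} in $\Lambda_k$, we will have finite unions of slabs
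$E_z\subseteq C_z$ for $z\le k$. For each such $z$ and each power of two $q\le2^b$, compute a point $Z_{z,q}$ of
least slope in
\[
 E_z\cap\Lambda_k\cap\bigl([1,nq]\times[-2^b,2^b]\bigr),
\]
if this set is nonempty. Compute the corresponding $p^+$, and add $\sigma^\pm$ to $\Sigma$. Do the same with time
reversed.

Call the sets $E_z$ \emph{adequate} for a $k$-walk $W$ if the following holds in both time directions. For each
repeat with largest node $z$ in a descendant of $W$, the set $E_z$ contains the displacements of all $z$-walks
from $z$ to $z$ along a cyclic shift of its edges.

Suppose that they are adequate for $W$, and that $W$ has at most $L_1$ steps and displacement $a$. We claim that
for some $\sigma\in\Sigma$ and $m\le K$, the lowest points of $\capset(a,\sigma,m,2\varepsilon|\tau(a)|)$ are $a$
itself or have the form $a'+Jy$ of Lemma~\ref{lem:cap}, with $Z=Z_{z,q}$ for some $q$.

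If $|\tau(a)|<K$, the cap has one column, and $\sigma=0$, $m=1$ will do. Otherwise assume $\tau(a)>0$, and let $q$
be the largest power of two with $Kq\le\tau(a)$. Then $q\ge2\varepsilon\tau(a)$. Consider a repeat for $jp$, with
$\tau(p)\le q$ and largest node $z$, in a descendant of $W$. The lowest displacement in $\Lambda_k$ along its shifted
edges lies in $E_z$, is no higher than $jp$, and has absolute height at most $L_1U+D$. So $Z_{z,q}$ exists and
$\slope(p)\ge\slope(Z_{z,q})$. At least one such repeat exists, by Lemma~\ref{lem:pump} for a very high vector of time
$1$. Hence Lemma~\ref{lem:cap} applies to the $Z_{z,q}$ of least slope among the inner nodes $z$ of $W$. This proves
the claim.

We will also use the following consequence of Lemmas~\ref{lem:rot} and~\ref{lem:hill}.
\begin{itemize}
\item[$(\dagger)$] If $W$ has $\ell$ steps and $G_{z'}$ is balanced, then $a'+Jy$ is obtained by inserting a walk in
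$G_{z'}$ with at most $\Gamma(\ell+1)$ steps at an inner visit to $z'$ in a descendant of $W$. The result has at most
$3\Gamma\ell$ steps.
\end{itemize}

\smallskip\noindent\emph{The invariant.}
At the start of phase $k$, we know that $G_{k-1}$ is balanced. We have families $\Scal_k(u,v)$ that lie in $S_k(u,v)$
and cover $S_k^{L_k}(u,v)$. For $z<k$, we have families $\Ccal_z$ that lie in $C_z$ and cover $C_z^{L_k}$, and we take
$E_z=\un{\Ccal_z}$.

For $k=1$ the walks are single edges. Each gives a slab of slope $0$ and modulus $1$, with window $\{0\}$ or
$\pm[1/2,3/2]$. Phase $k$ has four steps. Put $L'=L_k/(3\Gamma)$ and $L''=L'/(3\Gamma)$, so that
$L_{k+1}=L''/(3\Gamma)$.

\smallskip\noindent\emph{Step 1: walks from $k$ to $k$.}
The inner visits to $k$ divide such a $k$-walk into \emph{excursions}. Let $X_i$ be the set of displacements of those
with at most $2^i$ excursions and at most $L'$ steps. Then $0\in X_i$, $X_{i+1}\subseteq X_i+X_i$ and $X_b=C_k^{L'}$.
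We compute families $\Xcal_i$ that lie in $C_k$ and cover $X_i$, starting with $\Xcal_0=\Scal_k(k,k)$.

Given $\Xcal_i$, update $\Sigma$ with $E_k=\un{\Xcal_i}$. Neither deleting a cut nor passing to a cyclically shifted
repeat through $k$ increases the number of steps or excursions. So the sets $E_z$ are adequate for the walks that define
$X_i$. Let $Y$ consist of $0$ and of those vectors $Z_{z,q}$ and $jp^+$, $j\in[n]$, from this update, in either time
direction, that lie in $E_k$. The set
\[
 O=\un{\Xcal_i}+\un{\Scal_k(k,k)}+\bigcup_{y\in Y}\Nbb y
\]
is explicit, and it lies in $C_k$ because $C_k$ is closed under addition.

We check that $O$ contains the cap that the claim gives for a point of $X_i$. It contains $X_i$. Consider a lowest point
$a'+Jy$ of the cap; here $a'\in X_i$. If $z'=k$, then $y\in Y$. If $z'<k$, the insertion in $(\dagger)$ takes place inside
one excursion. The displacement of that excursion then lies in $S_k^{L_k}(k,k)$, and the other excursions sum to a point
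of $X_i$. In both cases the point lies in $O$. So does the column above it, since $X_i$ is upward closed.

Lemma~\ref{lem:sum}, with $A_1=A_2=X_i$ and $O_1=O_2=O$, now gives $\Xcal_{i+1}$. We set $\Ccal_k=\Xcal_b$, and from now on
$E_k=\un{\Ccal_k}$.

\smallskip\noindent\emph{Step 2: balance.}
Test whether some $E_z$ with $z\le k$ has a point of time zero and negative height. Also test, for all $z'$ reachable from
$z$ in $G_k$, whether the least slope in $E_z$ at positive times is less than the greatest slope in $E_{z'}$ at negative
times. Every point of $C_z$ has a positive multiple that is the displacement of a circuit. So if either test succeeds, $G$
is not balanced and we stop. Otherwise $G_k$ is balanced by Lemma~\ref{lem:short}, because the displacement of a short
circuit lies in $E_z$ for its largest node $z$.

\smallskip\noindent\emph{Step 3: walks into $k$.}
For each $u$, apply Lemma~\ref{lem:sum} to $S_k^{L''}(u,k)$ and $C_k^{L''}$. The sets $E_z$ are adequate, since they contain
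$C_z^{L'}$. By $(\dagger)$, the required caps lie in $S_k^{L'}(u,k)$ and $C_k^{L'}$. So we can take $O_1=\un{\Scal_k(u,k)}$
and $O_2=E_k$. By~\eqref{eq:rec1}, the result lies in $T_k(u,k)$ and covers $T_k^{L''}(u,k)$.

\smallskip\noindent\emph{Step 4: all walks.}
For each $u,v$, apply Lemma~\ref{lem:sum} in the same way to $T_k^{L_{k+1}}(u,k)$ and $S_k^{L_{k+1}}(k,v)$. Their caps lie
in $T_k^{L''}(u,k)$ and $S_k^{L''}(k,v)$, which are already covered. Add the slabs of $\Scal_k(u,v)$. By~\eqref{eq:rec2},
the result lies in $T_k(u,v)$ and covers $T_k^{L_{k+1}}(u,v)$. This is the family that the theorem asks for.

If $k<n$, intersect each of its slabs with $\Lambda_{k+1}$. Since $m\Lambda_{k+1}\subseteq m\Lambda_k$, a slab of modulus $m$
splits into at most $m^2$ slabs in $\Lambda_{k+1}$ with the same modulus, slope, offset and window. By~\eqref{eq:rec3}, these
form $\Scal_{k+1}(u,v)$.

\smallskip\noindent\emph{Running time.}
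The numbers $b$, $K$ and $1/\delta$ are polynomial in the input size. There are $O(nb+n^3)$ applications of
Lemma~\ref{lem:sum}, and each adds $O(nb)$ slopes with $O(b)$ bits to $\Sigma$. Every family has at most one slab per template,
and each offset has $O(b)$ bits. So every application receives an input of polynomial size. \qed
\end{proof}

\subsection{Termination in polynomial time}

\begin{theorem}
\label{thm:main}
Termination of harmonic strided octagonal loops, with all numbers in binary, is decidable in polynomial time.
\end{theorem}
\begin{proof}
Normalize the loop and apply Theorem~\ref{thm:sets} to its graph with $L=\Gamma$. If the graph is not balanced, the loop
terminates by Proposition~\ref{prop:crit}. Otherwise it terminates iff there is a clash. The two walks of a clash are aligned,
have time zero, and lie in one strongly connected component of $G_k$. By Lemma~\ref{lem:hill}, they can be taken to have at most
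$\Gamma$ steps. So a clash exists iff one exists among the computed slabs. This takes one integer program of fixed dimension for
each pair of slabs. \qed
\end{proof}

\section{Applications}

\subsubsection{Moduli that are not harmonic.}
Some restriction on the moduli is necessary unless $\mathrm{P}=\mathrm{NP}$. The loop $x'=x$ guarded by an SDBM terminates iff the
SDBM is unsatisfiable, which is coNP-hard for arbitrary moduli~\cite{sdbm}. However, the running time degrades gradually as we
leave the harmonic case.

\begin{corollary}
Suppose a strided octagonal loop is given together with a positive multiple $d'\le\kappa d$ of each modulus $d$, such that the
numbers $d'$ are totally ordered by divisibility. Then termination is decidable in time polynomial in $\kappa$ and the input size.
\end{corollary}
\begin{proof}
Replace $y\equiv r\bmod d$ by the following constraints, with a fresh variable $z_j$ for each $j\in[d'/d]$:
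\[
 z_j\equiv r+jd \bmod d',\qquad\qquad 0\le y-z_j\le d'-d.
\]
The $j$th pair excludes exactly the residues of $y-r$ modulo $d'$ strictly between $(j-1)d$ and $jd$. The new loop is harmonic.
\qed
\end{proof}

For example, any mixture of moduli $2^i$, $3\cdot2^i$ and $5\cdot2^i$ is handled with $\kappa=15$.

\subsubsection{Recurrences with rounding.}
Consider a pipeline in which stage $v$ works in blocks of $d_v$ items and stays within fixed offsets of the previous progress of
other stages. Its progress obeys
\begin{equation}
 x_v(t+1)=\Bigl\lfloor\min_{u}\bigl(x_u(t)+c_{uv}\bigr)\Bigr\rfloor_{d_v}, \label{eq:minplus}
\end{equation}
where $c_{uv}\in\Zbb\cup\{\infty\}$ and each minimum has a finite term.

\begin{corollary}
Suppose the $d_v$ in~\eqref{eq:minplus} are totally ordered by divisibility. Given an integer vector $x(0)$ and a time $H$, with all
numbers in binary, one can compute $x(H)$ and every limit $\lim_{t\to\infty}x_v(t)/t$ in polynomial time.
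\end{corollary}
\begin{proof}
After one direct step we may assume $x_v(0)\in d_v\Zbb$. Take the idle edges, and an edge from $u$ to $v$ of duration $1$ and weight
$c_{uv}-d_v+1$ for each finite $c_{uv}$. By induction and monotonicity, $x_v(t)$ is the least height at node $v$ and time $t$ that an
aligned walk can reach from some $(u,(0,x_u(0)))$.

To test $x_v(H)\le y$, add a source and a sink of stride $D$. Join the source to each $u$ with weight $x_u(0)$, and join $v$ to the
sink with weight $-y$, all with duration $0$. The graph is balanced, since it has no backward circuit and its circuits of time zero use
only idle edges. Now $x_v(H)\le y$ iff $(H,0)\in T_n(\text{source},\text{sink})$, and $H+2$ steps suffice in that case.
Theorem~\ref{thm:sets} and binary search on $y$ give $x_v(H)$.

Let $\lambda$ be the least slope of a short forward circuit from which $v$ is reachable. Every walk to $v$ decomposes into short circuits
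and fewer than $nD$ other steps. Conversely, we can start anywhere on an optimal circuit, repeat it, and then move to $v$. So
$x_v(t)=\lambda t+O(1)$. With $L=nD$, the number $\lambda$ is the least slope at positive times in the computed families for $C_z$, over
all $z$ that reach $v$. \qed
\end{proof}

\section{Related Work}

The closest results are those of Pitchanathan et al.~\cite{sdbm} on harmonic SDBMs without iteration, and of Bozga, Iosif and
Kone\v{c}n\'y~\cite{bik} on octagonal loops without congruences. Eliminating variables in order of increasing stride is the idea behind
the projection lemma of~\cite{sdbm}. Harmonic moduli also make other static problems tractable, such as fuzzy simultaneous
congruences~\cite{djk}. Kone\v{c}n\'y~\cite{konecny} computes transitive closures of octagonal relations in polynomial time.

Ben-Amram et al.~\cite{survey} survey the termination of linear-constraint loops. Zhao, Zhao and Gan~\cite{zzg} prove that the general
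problem is $\Pi^0_2$-complete over the integers. Substituting $x_i=d_iy_i$ turns our loops into linear-constraint loops over the integers
with binary coefficients, so Theorem~\ref{thm:main} gives a polynomial class of these beyond octagons.

Section~\ref{sec:crit} builds on familiar tools. Analyzing a periodic graph through its cycles goes back to Karp, Miller and
Winograd~\cite{kmw}. The Shortening Lemma is the hill-cutting argument for one-counter automata~\cite{vp}, which also underlies the
treatment of corners in~\cite{konecny}. Threshold literals for two-variable inequalities appear in~\cite{hmnt}, one potential per residue
in~\cite{cdew}, and the parity obstruction for octagons in~\cite{lm}.

Without strides, displacement sets are described by Chrobak's normal form for unary automata~\cite{chrobak} and by Nachtigall's expansion
of tropical matrix powers~\cite{nachtigall}. Applied after tracking residues, these descriptions have exponential size. The Cap Lemma uses
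cycle deletion in their spirit, but along lattice vectors that may be exponentially long. Comparing a trajectory with its lattice
translates is an idea from the theory of rotation numbers and Aubry--Mather sets~\cite{bangert}. To our knowledge, the Cap Lemma and the
Sum Lemma are new.

\section{Conclusion}

Adding single-variable congruences with harmonic binary moduli to an octagonal loop keeps termination from all initial states decidable in
polynomial time. The underlying algorithm summarizes exponentially long chains of implications, and it also solves min-plus recurrences
with harmonic rounding.

Our walks may move freely in time. Termination from a prescribed state, and reachability between two states, need walks that respect a first
or last iteration. We do not know whether harmonic moduli increase the complexity of those problems. It also remains to find an algorithm of
low enough degree for use in a compiler.

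\appendix
\section{Deferred Proofs}
\label{app:proofs}

The \emph{residue} of an aligned state $(v,a)$ is $(v,\,g(a)\bmod D)$. There are at most $\nu=nD$ residues. The part of an aligned walk between
two states with the same residue is a circuit. It can be deleted by translating the rest of the walk.

\begin{proof}[of Lemma~\ref{lem:short}]
Repeated deletion writes the displacement of any circuit as a sum of displacements of short circuits in the same strongly connected component
$F$. If $F$ has short forward circuits, let $\lambda_F$ be their least slope. If it has short backward circuits, let $\lambda'_F$ be their
greatest slope. Let $\lambda$ be either of these numbers, or $0$ if neither exists. By hypothesis, every short circuit in $F$ satisfies
$g\ge\lambda\tau$, and hence so does every circuit in $F$. This gives (B1).

If $f$ is forward in $F$ and $f'$ is backward in a component $F'$ reachable from $F$, then $\lambda_F$ and $\lambda'_{F'}$ exist, and
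$\slope(f)\ge\lambda_F\ge\lambda'_{F'}\ge\slope(f')$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:hill}]
Let $t_0\le t_1$ be the times of the two end states, in increasing order. Suppose the walk has a peak at time at least $t_1+\nu^2$. For each time
$t$ from $t_1$ to that of the peak, record the residues of the last visit to $t$ up to the peak and of the first visit to $t$ from the peak on.
Two times $t<t'$ give the same pair. They delimit a forward circuit of time $t'-t$, followed later by a backward circuit of time $t-t'$. By (B2),
the sum of their heights is nonnegative.

Delete both circuits. The last time is unchanged, the last height does not increase, and the part between the circuits stays at times at least
$t$. By (B1), we may likewise delete the circuit between two states with the same residue and time. Each deletion shortens the walk.

In part 1, we end with a walk at times in $[0,t_1+\nu^2)$ that repeats no pair of residue and time. Its length is bounded, and so its last height
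is bounded below.

In part 2, any two circuits of the walk are reachable from each other, so the same argument removes valleys. The remaining walk has at most
$\nu(|\tau(a)|+2\nu^2)$ states. One idle step restores the last height, and the number of steps is at most $\Gamma(|\tau(a)|+1)$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:crit}]
Identify aligned states at nonnegative times with literals. The negation of $[v(t)\le y]$ is $[\bar v(t)\le-y-d_v]$. Each inequality gave two
edges, so the steps are closed under contraposition.

\smallskip\noindent\emph{Necessity.}
Suppose there is a run. A translate of a circuit that violates (B1), started at a true literal at a late enough time and repeated, bounds one value
of the run by arbitrarily negative numbers. This is impossible.

If $f$ and $f'$ violate (B2), replace them by powers with opposite times. Their heights then have a negative sum. Follow $f$ $i$ times, then a fixed
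walk to a translate of $f'$, then $f'$ $i$ times. The last time and a lower bound on all times do not depend on $i$, while the last height tends to
$-\infty$. This gives the same contradiction.

In a clash, write $h=-2y-d_k$ with $y\in d_k\Zbb$. For large $t$, the literal $[k(t)\le y]$ and its negation imply each other, which is impossible.

\smallskip\noindent\emph{Sufficiency.}
Suppose the graph is balanced and has no clash. The steps form a countable 2-CNF. If it is unsatisfiable, then by compactness and the criterion
of~\cite{apt}, some strongly connected component of its implication graph contains a literal and its negation. That component is closed under
negation, so its largest node $k$ is even. The walks between a literal at $k$ in the component and its negation form a clash. Hence the 2-CNF has a
model. We must still ensure that every variable gets a finite value.

Form a graph on the triples $(v,t,r)$ with $t\ge0$ and $r\in d_v\Zbb\cap[0,D)$. Give it an arc of weight $j$ from $(u,t,r)$ to $(v,t',r')$ whenever
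there is a step from $(u,(t,r))$ to $(v,(t',r'+jD))$. By part 1 of Lemma~\ref{lem:hill}, no distance in this graph is $-\infty$. So it has an integer
potential $\pi$ with $\pi(w')\le\pi(w)+\operatorname{dist}(w,w')$ for all vertices $w,w'$. To construct $\pi$, assign the vertices one at a time. By
the triangle inequality, the finitely many bounds on the next value are consistent.

Let $M$ be the set of literals $[v(t)\le r+jD]$ with $j\ge\pi(v,t,r)$. It is closed under steps. For each $v$ and $t$, it contains $[v(t)\le y]$ for
all large $y$ and for no very negative $y$. By contraposition, $M^*=\{\ell\in M:\neg\ell\notin M\}$ is also closed under steps. It contains no
complementary pair, and it contains $[v(t)\le y]$ for all large $y$.

Change the model by making the literals of $M^*$ true and their negations false. An implication $\ell\to\ell'$ still holds. If $\ell\in M^*$, then
$\ell'\in M^*$. If $\neg\ell'\in M^*$, then $\neg\ell\in M^*$. In all other cases, $\ell$ has not become true and $\ell'$ has not become false.

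For each $v$ and $t$, the $y$ for which $[v(t)\le y]$ is true now form an upward closed set, because of the idle edges. This set has a least element,
which we take as $v(t)$. The rule for negation gives $\bar v(t)=-v(t)$. Finally, the step from height $u(t)$ to height $\lfloor u(t)+c\rfloor_{d_v}$
gives~\eqref{eq:edge}. So these values form a run. \qed
\end{proof}

\end{document}
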